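# Optimal Low Rank Approximations from Sampled and Quantized Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

Achlioptas and McSherry showed that one can sample and quantize the entries of a matrix $A$ before computing a rank $k$ approximation, at the price of an additive L2 error proportional to the norm of the injected noise. Subsequent improvements have concentrated on reducing that norm. We show that when sampling and quantization are used together, the price is far smaller than the norm of the noise, with no assumption on the rank or the spectral gaps of $A$. Let $A$ be $n\times n$ with entries in $[-1,1]$, and let $\rho=n^2/|A-A_k|^2$. We prove that $O((n+\rho/\epsilon^2)(\rho+\log^4 n))$ random entries, each rounded to one bit, yield a rank $k$ approximation within a factor $1+\epsilon$ of optimal. Bounds based on the norm of the noise require order $n\rho/\epsilon^2$ entries. We also prove a lower bound for all algorithms, adaptive or not, which matches ours up to a constant factor once $\rho$ exceeds $\log^4 n$ and a constant multiple of $k$.

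## 1 Introduction

When a data set is too large to process, it is tempting to look at a random part of it. Statistics tells us what this should cost: ten times the accuracy requires a hundred times the data. For a large matrix, where even a rough picture needs many entries from every row, that rule soon has us reading the whole input.

Does the rule apply if all we want is a low rank approximation? It certainly applies to finding the singular vectors. A good approximation, however, only has to remove the strongest trends in the data well enough that they no longer stand out. For this, the trends must be correctly ranked and separated from one another, but each may be known quite roughly. We will see that a very sparse sample can achieve this, provided that its noise treats all trends alike.

### 1.1 Low Rank Approximations from Simplified Matrices

We write $|\cdot|$ for the L2 norm, $|\cdot|_F$ for the Frobenius norm, and $A_k$ for the singular value decomposition (SVD) of $A$ truncated to $k$ terms. Thus $|A-A_k|=\sigma_{k+1}(A)$ is the least L2 error of any rank $k$ matrix. Throughout, $A$ is an $m\times n$ real matrix with entries in $[-b,b]$, $N=m+n$, and $L=\log N$.

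Achlioptas and McSherry [1] form $\widehat A$ by keeping each entry with probability $1/s$ and multiplying it by $s$. For $s\le N/(11L)^6$ they prove that, with probability at least $1-1/N$,

$$|A-\widehat A_k|<|A-A_k|+7\psi_A\sqrt s,\qquad\text{where }\psi_A=\Theta(b\sqrt N).\tag{1}$$

They prove the same bound, with $s=1$, for random rounding to $\pm b$, and point out that the two operations can be combined. Their proofs rest on the inequality

$$|A-\widehat A_k|\le|A-A_k|+2|A-\widehat A|.\tag{2}$$

In [1], rounding serves to save space and arithmetic. Our starting point is that it also improves accuracy. After rounding, every entry of $\widehat A$ has the same even moments, whatever $A$ may be. The noise still distorts the spectrum of $A$, but the distortion is nearly monotone, and so it barely affects which trends the SVD selects.

### 1.2 Our Results

Our first result concerns the ordinary truncated SVD of the sampled and rounded matrix.

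**Theorem 1** *There are absolute constants $C_0,C$ such that the following holds. For $1\le s\le N/\log^4N$, let $\widehat A$ have independent entries*

$$\widehat A(i,j)=\begin{cases}+sb& w.p.\ \frac1{2s}\left(1+\frac{A(i,j)}b\right)\\[2pt] -sb& w.p.\ \frac1{2s}\left(1-\frac{A(i,j)}b\right)\\[2pt] 0& w.p.\ 1-\frac1s .\end{cases}$$

*Let $\theta_k=\max\{|A-A_k|,\ C_0b\sqrt{sN}\}$. With probability at least $1-1/N$, for all $k$,*

$$|A-\widehat A_k|\ \le\ \theta_k+C\sqrt s\left(\frac{b^2N}{\theta_k}+b\log^2N\right).$$

Up to constants this is never worse than (1). As soon as $|A-A_k|\ge C_0b\sqrt{sN}$, the excess error is $O(\psi_A)$, so the factor $\sqrt s$ in (1) disappears. It then keeps decreasing as $|A-A_k|$ grows. Its main term is smaller by a factor $\sqrt s$ even than $sb^2N/|A-A_k|$, the size suggested by second order perturbation theory.

Our second result shows that both the threshold and the main term are unavoidable.

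**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds. Let $k\ge1$, $C\le s\le n$ and $C\sqrt n\le\theta\le cn/\sqrt k$. Consider any randomized algorithm that adaptively reads at most $n^2/s$ entries of its input and returns a matrix $D$ of rank at most $k$. There is an input $A\in\{-1,1\}^{n\times n}$ with $\theta/2\le|A-A_k|\le2\theta$ on which, with probability at least $1/2$,*

$$|A-D|\ \ge\ |A-A_k|+\begin{cases}c\sqrt{sn}&\text{if }\theta\le c\sqrt{sn},\\ c\sqrt s\,n/\theta&\text{otherwise.}\end{cases}$$

Together, the theorems determine how much data a relative error approximation needs.

**Corollary 3** *Let $0<\epsilon<1/2$, $k\ge1$ and $\rho=n^2/\theta^2$. Consider $n\times n$ inputs with $b=1$ and $\theta/2\le|A-A_k|\le2\theta$. To find, with probability $2/3$, a matrix $D$ of rank at most $k$ with $|A-D|\le(1+\epsilon)|A-A_k|$, it suffices to read*

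$$O\big((n+\rho/\epsilon^2)(\rho+\log^4n)\big)$$

*entries. If $C'k\le\rho\le n/C'$ for a suitable constant $C'$, then $\Omega(\min\{n^2,(n+\rho/\epsilon^2)\rho\})$ entries are necessary.*

In particular, for $\rho\ge\log^4n$, the $O(n\rho)$ entries that give a constant factor approximation already give a factor $1+\sqrt{\rho/n}$.

### 1.3 Related Work

Entrywise sparsification was developed further by Arora, Hazan and Kale [3], Drineas and Zouzias [10], and Braverman et al. [9], among others. These works bound $|A-\widehat A|$. Through (2), the bound of [10] gives $O(n\rho\log n/\epsilon^2)$ entries in the setting of Corollary 3. The inequality of Bandeira and van Handel [4] extends (1), up to constants, to $s\le N/\log N$, and gives $O(n\rho/\epsilon^2+n\log n)$ entries.

This route cannot be taken much further. Bhattacharjee et al. [6] showed that approximating a bounded matrix to L2 error $\gamma n$ requires $\Omega(n/\gamma^2)$ entries, which is $n\rho/\epsilon^2$ when $\gamma n=\epsilon\theta$. Recently, Bhattacharjee, Musco and Rutkowski [7] proved the same lower bound for finding a top eigenvector with residual $\gamma n$, and nearly matched it by column sampling. Corollary 3 shows that low rank approximation is easier than both tasks. The first case of Theorem 2 is similar in spirit to these lower bounds.

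O'Rourke, Vu and Wang [16] showed that random noise moves the singular values of a low rank matrix by much less than its norm. Benaych-Georges and Nadakuditi [5] found the limiting singular values and vectors for matrices of fixed rank. For general matrices, Tran, Vishnoi and Vu [17] bound $|\widehat A_k-A_k|$. They assume a spectral gap, and their bounds are at least the norm of the noise. The bias that unequal noise variances cause in the SVD is well known in statistics; see Zhang, Cai and Wu [19].

Our proof uses a form of the isotropic law of Knowles and Yin [15], which He, Huang and Wang [13] extended to sparse matrices. We need it in operator norm, on a space of growing dimension, for noise whose odd moments depend on $A$. To prove it we combine walk counting in the manner of Füredi and Komlós [11], an interpolation formula of Ivanisvili, van Handel and Volberg [14], and a concentration inequality of Brailovskaya and van Handel [8].

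**Paper Outline.** Section 2 collects the facts about random matrices that we use. Section 3 gives a deterministic replacement for (2) and derives Theorem 1; the probabilistic estimate it requires is proved in the appendix. Section 4 proves Theorem 2 and Corollary 3. Section 5 shows that rounding cannot be omitted, and treats matrices whose entries vary widely in size.

## 2 The Norms of Random Matrices

Constants in $O(\cdot)$ are absolute, and $C$ may change from line to line. For matrices, $X=Y+O(\delta)$ means $|X-Y|=O(\delta)$. The first tool is Corollary 3.12 and Remark 3.13 of [4].

**Theorem 4** *Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $K$. Suppose the variances in each row sum to at most $\sigma^2$. Then, for $u\ge0$,*
$$\Pr[|X|>4\sigma+u]\le N\exp(-u^2/(CK^2)).$$
*Consequently $(\mathbf E|X|^\ell)^{1/\ell}=O(\sigma+K\sqrt{\ell+L})$.*

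The second tool handles dependent entries.

**Theorem 5** *Let $Y$ be a sum of independent complex random matrices with at most $N$ rows and columns, each of norm at most $R$.*

*(a) Suppose the summands are centered. Let $\sigma^2=\max\{|\mathbf EYY^*|,|\mathbf EY^*Y|\}$ and $v^2=\sup_{|T|_F=1}\mathbf E|\mathrm{tr}(TY)|^2$. With probability at least $1-N^{-100}$,*
$$|Y|=O(\sigma+vL^{3/2}+RL^2).$$

*(b) Suppose the summands are positive semidefinite. With probability at least $1-N^{-100}$, $|Y|=O(|\mathbf EY|+RL)$.*

Part (b) is the matrix Chernoff bound [18]. For (a), the sharp matrix concentration theorem of [8, Section 2.3.2], applied to the self-adjoint dilation of $Y$, gives the bound
$$2\sigma+O(v^{1/2}\sigma^{1/2}L^{3/4}+vL^{1/2}+R^{1/3}\sigma^{2/3}L^{2/3}+RL).$$
Young's inequality then yields the stated form.

## 3 L2 Bounds

It is convenient to work with the symmetric matrices

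$$M=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad \widehat M=\begin{bmatrix}0&\widehat A\\\widehat A^T&0\end{bmatrix},\qquad E=\widehat M-M,\qquad\Gamma=\begin{bmatrix}I_m&0\\0&-I_n\end{bmatrix}.$$

The matrix $\Gamma$ anticommutes with $M$ and $\widehat M$, and so commutes with their even functions. We will scale $A$ so that $|A-A_k|\le1$. Put

$$\beta(x)=\min\{|x|,1\},\qquad\phi(x)=\max\{|x|,1\},\qquad B=\beta(M),\qquad\Phi=\phi(M).$$

Multiplication by $B$ keeps the strong directions of $A$ and damps the others.

Fix $\Lambda\ge\max\{2,|A|\}$. Call a matrix *$(\ell,a)$-regular* if it equals $f(M)+\Gamma g(M)$, where $f,g$ are real polynomials of degree at most $\ell$, $g$ is even, and their coefficients satisfy $\sum_j(|f_j|+|g_j|)\Lambda^j\le a$. A regular matrix distinguishes between singular pairs of $A$ only through their singular values.

### 3.1 Noise That Treats All Trends Alike

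Our main technical theorem says that only the irregular part of the noise contributes to the error.

**Theorem 6** *There is an absolute constant $0<\kappa\le10^{-3}$ with the following property. Suppose $|A-A_k|\le1$, $|E|\le\kappa$ and $\delta>0$. Suppose that for every $\ell\ge1$ there is an $(\ell,\kappa^\ell)$-regular matrix $p_\ell$ with*

$$|B(E^\ell-p_\ell)B|\le\delta\kappa^\ell.\tag{3}$$

*Then $|A-\widehat A_k|\le1+O(\delta)$.*

**Proof:** Implicit constants in this proof do not depend on $\kappa$, which we take sufficiently small. Let $t=|A-\widehat A_k|$ and $\widehat\sigma=\sigma_{k+1}(\widehat A)$. Then $t\le\widehat\sigma+\kappa\le1+2\kappa$. We may therefore assume $\delta\le\kappa$ and $t>1$, which gives $\widehat\sigma\ge1/2$.

Let $\Pi$ be the direct sum of the projections onto the top $k$ left and the top $k$ right singular vectors of $\widehat A$. It commutes with $\widehat M$ and $\Gamma$. There is a unit vector $w$ with

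$$(M-\widehat M\Pi)w=tw.\tag{4}$$

We first show that $\Pi w$ is tiny. This will force $\widehat\sigma$ to be large, while $|A-A_k|\le1$ will force it to be small.

*Step 1: $|\Pi w|\le2\delta$.* Write $a=|\Pi w|$. Since $|\Phi^{-1}\widehat M|\le2$, equation (4) gives the first of the bounds

$$|\Phi^{-1}(M-t)w|\le2a,\qquad|w-Bw|\le2a.\tag{5}$$

The second follows from the first, because $1-\beta(x)\le|x-t|/\phi(x)$ for all $x$.

Let $W$ be the inverse of $\widehat M$ on the range of $\Pi$, and zero on its kernel. Then $|W|\le2$ and $\Pi=MW+E\Pi W$. Hence $|\Phi W|\le|MW|+|W|\le4$. Iterating the identity gives $\Pi=\sum_{\ell\ge0}E^\ell MW^{\ell+1}$, and so

$$\Pi E=\sum_{\ell\ge1}W^\ell ME^\ell .$$

Applying $\Pi$ to (4) gives $t\Pi w=-\Pi Ew$. Using (5), then (3) and $M=\Phi\,\mathrm{sgn}(M)B$, we obtain

$$a\le2\kappa a+|\Pi EBw|\le2\kappa a+\sum_{\ell\ge1}2^{\ell+1}\delta\kappa^\ell+\sum_{\ell\ge1}|W^\ell Mp_\ell Bw|.\tag{6}$$

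If $p_\ell=f(M)+\Gamma g(M)$, then $Mp_\ell B=h_1(M)-\Gamma h_2(M)$, where $h_1(x)=xf(x)\beta(x)$ and $h_2(x)=xg(x)\beta(x)$. Each $h\in\{h_1,h_2\}$ is $(\ell+2)\kappa^\ell$-Lipschitz on $[-\Lambda,\Lambda]$, and $|h(t)|\le2\kappa^\ell$. Write $h(x)=h(t)+\chi(x)(x-t)$ with $|\chi|\le(\ell+2)\kappa^\ell$. Then

$$|Wh(M)w|\le|h(t)|\,|Ww|+|W\Phi|\,|\chi(M)|\,|\Phi^{-1}(M-t)w|=O(\ell\kappa^\ell a).$$

As $W\Gamma=-\Gamma W$, the last sum in (6) is $O(\kappa a)$. Thus $a\le\delta+O(\kappa a)$, and so $a\le2\delta$.

*Step 2: reduction to $2\times2$ matrices.* Let $P$ project onto the eigenvectors of $M$ with eigenvalues of magnitude at least $1/4$, and let $Q=I-P$. For $z\in[1/2,2]$, we have $z-Q\widehat MQ\succeq1/5$ on the range of $Q$. Define the Schur complement

$$T(z)=P(\widehat M-z)P+PEQ(z-Q\widehat MQ)^{-1}QEP$$

on the range of $P$. By Sylvester's law of inertia, $T(z)$ has as many positive eigenvalues as $\widehat M$ has eigenvalues above $z$. By block inversion,

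$$T(z)=MP-(PG'P)^{-1},\qquad\text{where }G'=(z-E-MQ)^{-1}.$$

Let $G=(z-E)^{-1}$ and $\overline G=z^{-1}I+\sum_{\ell\ge1}z^{-\ell-1}p_\ell$. By (3), $B(G-\overline G)B=O(\delta)$. Both $P$ and $MQ$ equal $B$ times a function of $M$ bounded by $4$, and $\overline G$ commutes with $P$. Therefore $PGP=P\overline GP+O(\delta)$ and $MQGP=O(\delta)$. Since $G'=G+G'MQG$, we get $PG'P=P\overline GP+O(\delta)$. Both of these matrices are $\succeq1/3$ on the range of $P$, so their inverses also differ by $O(\delta)$.

The range of $P$ is the sum of the planes spanned by $(u_i,0)$ and $(0,v_i)$, over the singular triples $(\sigma_i,u_i,v_i)$ of $A$ with $\sigma_i\ge1/4$. On such a plane $M$ acts as $\sigma_iJ$, where $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and $\Gamma$ acts as $\mathrm{diag}(1,-1)$.

For any $\sigma\in[1/4,\Lambda]$, substitute $\sigma J$ for $M$ and $\mathrm{diag}(1,-1)$ for $\Gamma$ in the series defining $\overline G$. This gives a symmetric $2\times2$ matrix $z^{-1}I+R(z,\sigma)$. By regularity, $R$ and its two first partial derivatives are $O(\kappa)$. The same is then true of $S=z^2R(I+zR)^{-1}$, which satisfies $(z^{-1}I+R)^{-1}=z-S$. We have shown that

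$$T(z)=\bigoplus_{\sigma_i\ge1/4}\big(\sigma_iJ+S(z,\sigma_i)-z\big)+O(\delta).\tag{7}$$

Let $\lambda(z,\sigma)$ be the larger eigenvalue of $\sigma J+S(z,\sigma)$. The smaller one is negative, and the top unit eigenvector can be taken within $O(\kappa)$ of $(1,1)/\sqrt2$. Hence

$$\lambda=\sigma+O(\kappa),\qquad\partial_\sigma\lambda=1+O(\kappa),\qquad\partial_z\lambda=O(\kappa).\tag{8}$$

By continuity there is $z_0=1+O(\kappa)$ with $\lambda(z_0,t)=z_0$. Let $(\xi_1,\xi_2)$ be the corresponding unit eigenvector.

*Step 3: $\widehat\sigma\ge z_0-O(\delta)$.* Let $w'=\sum_i\alpha_i(u_i,v_i)/\sqrt2$ be the projection of $w$ onto the eigenvectors of $M$ with eigenvalues within $120\delta$ of $t$. Every other eigenvalue $x$ has $|x-t|/\phi(x)\ge40\delta$. So (5) and Step 1 give $|w-w'|\le1/10$.

Put $w''=\sum_i\alpha_i(\xi_1u_i,\xi_2v_i)$. Since $|\sigma_i-t|\le120\delta$ in this sum, (7) gives $T(z_0)w''=O(\delta)$. The vector

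$$\widehat w=w''+(z_0-Q\widehat MQ)^{-1}QEw''$$

satisfies $(\widehat M-z_0)\widehat w=T(z_0)w''$ and $|\widehat w-w|\le1/10+O(\kappa)$. By Step 1, $|(I-\Pi)\widehat w|\ge1/2$. On the kernel of $\Pi$ the norm of $\widehat M$ is $\widehat\sigma$, so

$$(z_0-\widehat\sigma)\,|(I-\Pi)\widehat w|\le|(\widehat M-z_0)(I-\Pi)\widehat w|=O(\delta).$$

*Step 4: conclusion.* Let $z=z_0-(t-1)/4$. For $1/4\le\sigma\le1$, (8) gives

$$\lambda(z,\sigma)-z\le-(1-O(\kappa))(t-1)+(1+O(\kappa))\frac{t-1}4\le-\frac{t-1}2 .$$

At most $k$ singular values of $A$ exceed $1$. So the direct sum in (7) has at most $k$ eigenvalues above $-(t-1)/2$. Either $t-1=O(\delta)$ and we are done, or $T(z)$ has at most $k$ positive eigenvalues. In the latter case $\widehat\sigma\le z_0-(t-1)/4$, and Step 3 again gives $t-1=O(\delta)$. □

### 3.2 Sampling and Rounding

The noise of Theorem 1 meets the conditions above with a very small $\delta$.

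**Theorem 7** *There are constants $C_0,N_0$ such that the following holds. Let $N\ge N_0$ and $b=1$, let $s$ and $\widehat A$ be as in Theorem 1, and fix $\theta\in[C_0\sqrt{sN},N/2]$. Form $M,\widehat M,E,B$ from $A/\theta$ and $\widehat A/\theta$, and let $\Lambda=N/\theta$. With probability at least $1-N^{-8}$, we have $|E|\le\kappa$, and (3) holds for all $\ell$ with $(\ell,\kappa^\ell)$-regular matrices $p_\ell$ and $\delta=O(\delta_0)$, where*

$$\delta_0=\frac{\sqrt s}\theta\left(\frac N\theta+L^2\right).$$

We prove this in the appendix.

**Proof of Theorem 1:** Scale so that $b=1$. For bounded $N$ the claim follows from (2) by enlarging $C$. For large $N$ we have $\theta_k\le N/2$, since $|A|\le\sqrt{mn}$ and $\sqrt{sN}\le N/L^2$. Theorems 6 and 7 with $\theta=\theta_k$ give $|A-\widehat A_k|\le\theta_k(1+O(\delta_0))$. A union bound over the at most $N$ values of $\theta_k$ completes the proof. □

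## 4 Lower Bounds

We hide a random rank one matrix on top of a known matrix with many equal singular values. To do well, an algorithm must learn something about the hidden direction, and each entry reveals very little about it.

**Proof of Theorem 2:** We take $c$ small and $C$ large. Let $r$ be a power of two with $n^2/(128\theta^2)<r\le n^2/(64\theta^2)$. Then $k/(128c^2)\le r\le n$. Let $h=\lfloor n/r\rfloor$, and let the columns of the $n\times r$ matrix $U$ be the normalized indicators of $r$ disjoint sets of size $h$. Let $H$ be an $r\times r$ Hadamard matrix, and put

$$\lambda=\frac\theta{h\sqrt r}\le\frac14,\qquad A^0=h\lambda\,UHU^T.$$

The entries of $A^0$ lie in $[-1/4,1/4]$, and it has $r$ singular values equal to $\theta$.

Set $d=n$ in the first case of the theorem and $d=r$ in the second. Let $c_1=1/200$ and $\alpha=c_1\sqrt{sd}/n\le c_1$. Draw $x$ uniformly from $\{-1,1\}^d$, and define

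$$F=\alpha\mathbf 1x^T\quad\text{(first case)},\qquad F=h\alpha\,Uyx^TU^T\quad\text{(second case)},$$

where $y\in\{-1,1\}^r$ is the sign vector of $Hx$, with ties broken arbitrarily. The entries of $F$ lie in $[-\alpha,\alpha]$. Given $x$, let $A$ have independent $\pm1$ entries with mean $A^0+F$, and let $Z=A-A^0-F$.

*The optimal error.* By Hoeffding's inequality and a net argument, $|Z|\le C_1\sqrt n$ and $|U^TZU|\le C_1\sqrt r$ with probability at least $0.99$, for a constant $C_1$. We may assume $\theta\ge2C_1\sqrt n$. As $F$ has rank one and $k+2\le r$, Weyl's inequalities give $\theta/2\le|A-A_k|\le3\theta/2$. Splitting $A^0+Z$ into blocks along the range of $U$ gives the finer bound

$$|A-A_k|\le|A^0+Z|\le\left|\begin{bmatrix}\theta+C_1\sqrt r&C_1\sqrt n\\C_1\sqrt n&C_1\sqrt n\end{bmatrix}\right|\le\theta+C_1\sqrt r+\frac{2C_1^2n}\theta=\theta+O(n/\theta).\tag{9}$$

*What the algorithm learns.* Let $V\subseteq\mathbb R^d$ be the kernel of $D$ in the first case, and of $DU$ in the second. Its codimension is at most $k$. Let $x'$ be the projection of $x$ onto $V$, and let $\mathcal F$ be the event $|x-x'|^2>d/100$.

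Compare the true experiment with one in which the entries have mean $A^0$. In the latter, $V$ is independent of $x$. Let $g$ be a standard Gaussian vector in $V^\perp$. Then, given $V$,

$$\mathbf E_x\exp(|x-x'|^2/4)=\mathbf E_g\mathbf E_x\exp(g^Tx/\sqrt2)\le\mathbf E_g\exp(|g|^2/4)\le2^{k/2}.$$

So $\mathcal F$ has probability at most $\exp(-d/800)$ in that experiment.

The Kullback–Leibler divergence of a random sign with mean $\mu$ from one with mean $\mu_0$ is at most $(\mu-\mu_0)^2/(1-\mu_0^2)$. Here this is at most $2\alpha^2$. Consider the joint law of $x$, the algorithm's coins and the entries it reads. By the chain rule, its divergence between the two experiments is at most $2\alpha^2n^2/s=2c_1^2d$. Data processing, applied to the indicator of $\mathcal F$, shows that in the true experiment

$$\Pr[\mathcal F]\le\frac{2c_1^2d+\log2}{d/800}\le0.05 .$$

Outside $\mathcal F$, the unit vector $z=x'/|x'|$ lies in $V$ and has $x^Tz\ge0.99\sqrt d$.

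*First case.* Here $|A-D|\ge|Az|\ge0.99c_1\sqrt{sn}-3\theta/2$. For $c\le c_1/10$ this exceeds $|A-A_k|$ by at least $c\sqrt{sn}$.

*Second case.* The quantity $y^THx=\sum_i|(Hx)_i|$ is at most $r^{3/2}$. By Khintchine's inequality its mean is at least $r^{3/2}/\sqrt2$. So it is at least $0.2r^{3/2}$ with probability at least $0.6$. On this event, and outside $\mathcal F$, we have $y^THx'\ge0.1r^{3/2}$ and hence $y^THz\ge0.1r$. Therefore

$$|(\lambda H+\alpha yx^T)z|^2=\lambda^2r+2\lambda\alpha(x^Tz)(y^THz)+\alpha^2r(x^Tz)^2\ge(\lambda\sqrt r+0.09\alpha r)^2 .$$

Since $hr\ge n/2$, we get

$$|A-D|\ge|U^TAUz|\ge\theta+0.045c_1\sqrt{sr}-C_1\sqrt r .$$

As $\sqrt r=\Theta(n/\theta)$ and $s\ge C$, comparison with (9) gives the claimed excess.

In both cases all the required events hold together with probability above $1/2$. Averaging yields a fixed input $A$ as in the theorem. □

**Proof of Corollary 3:** For the upper bound let $q$ be a large constant times $(n+\rho/\epsilon^2)(\rho+L^4)$. If $q\ge n^2$, read all of $A$. Otherwise apply Theorem 1 with $s=n^2/q$. Then $s\le N/L^4$, $\theta_k=|A-A_k|$, and the excess is at most $\epsilon\theta/2$. By Chernoff's bound at most $2q$ entries are read, except with probability $\exp(-q/3)$.

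For the lower bound, suppose a successful algorithm reads $q\le n^2/C$ entries, and apply Theorem 2 with $s=\min\{n,n^2/q\}$. In the first case the excess is at least $\theta\ge|A-A_k|/2$, which is too large. So $\theta>c\sqrt{sn}$. This forces $s=n^2/q$ and $q>c^2n\rho$. The second case then requires $c\sqrt s\,n/\theta\le2\epsilon\theta$, that is, $q\ge c^2\rho^2/(4\epsilon^2)$. □

## 5 Implementation Details

### 5.1 Why Round?

One might expect to do at least as well by keeping the sampled entries exactly. For the truncated SVD this is false, because the noise then inflates some singular values more than others.

Fix an integer $\lambda\ge4C_0^2$. Let $n=2h$ tend to infinity, with $s=\lfloor\sqrt n\rfloor$ and $r=\lambda s$. Let $A$ be block diagonal, padded with zero rows. Its first block is the $r\times h$ matrix of ones. Its second is the $h\times h$ matrix with all entries $a=\sqrt{(r+s/2)/h}$. Then $\sigma_1(A)=ah=\sqrt{h(r+s/2)}$ and $\sigma_2(A)=\sqrt{hr}$.

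Sample $A$ without rounding. Testing against the constant unit vector shows that the squared norm of the first block is at least $(s^2/r)\sum_{j\le h}X_j^2$, where the $X_j$ are independent $\mathrm{Bin}(r,1/s)$ variables. By Chebyshev's inequality this is $(1+o(1))h(r+s)$. By Theorem 4 the second block has norm $ah+O(a\sqrt{sh})=(1+o(1))ah$.

With probability $1-o(1)$ the rank one SVD therefore selects the first block, and its error is at least $\sqrt{1+1/(2\lambda)}\,|A-A_1|$. With rounding, Theorem 1 gives error $(1+o(1))|A-A_1|$.

### 5.2 Entries of Different Magnitudes

The non-uniform sampling of [10] replaces $\rho$ by the smaller quantity $\rho_F=|A|_F^2/|A-A_k|^2$. If we may preprocess $A$, we can obtain the same dependence by the random rotation of Ailon and Chazelle [2].

Pad $A$ to be $n\times n$ with $n$ a power of two. Let $Q_1,Q_2$ be normalized Hadamard matrices with independent random column signs. Two applications of Hoeffding's inequality show that, with probability at least $1-1/n$, all entries of $Q_1AQ_2^T$ are $O(|A|_FL/n)$. Apply Theorem 1 to this matrix, as in Corollary 3, and rotate the result back.

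After $O(n^2\log n)$ preprocessing, a $(1+\epsilon)$ approximation to an arbitrary $A$ is thus obtained from the SVD of a matrix with $O((n\rho_F+\rho_F^2/\epsilon^2)\log^6n)$ non-zero entries. The corresponding count from [10] is $O(n\rho_F\log n/\epsilon^2)$.

## 6 Conclusions and Future Directions

The cost of simplifying a matrix before truncating its SVD depends on how unevenly the noise acts, and can be much smaller than the norm of the noise. Uniform sampling followed by one bit rounding is even enough that, for square matrices in the range of Corollary 3 with $\rho\ge\log^4n$, no algorithm can use asymptotically fewer entries.

Several questions remain. Our bounds differ by logarithmic factors when $\rho<\log^4n$, and Theorem 1 does not cover $s$ between $N/\log^4N$ and $N/\log N$. We have not determined the optimal rate for very rectangular matrices, nor tried to optimize constants. Finally, like (1), our theorem concerns the exact SVD of $\widehat A$. It would be useful to know how early an iterative method can be stopped without losing the guarantee.

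## 7 Appendix

We prove Theorem 7 by showing that the mean of $E^\ell$ is nearly regular, and that $BE^\ell B$ stays close to its mean. The constant $\kappa$ is now fixed. Implicit constants, and $C$, may depend on it but not on $C_0$. We choose $C_0$ large, and then $N_0$ large. Put

$$\tau=\frac{\sqrt s}\theta,\qquad K=\frac s\theta,\qquad\mu=\frac{\sqrt N}\theta,\qquad\eta=\frac{\sqrt{sN}}\theta\le\frac1{C_0}.$$

The entries of $E$ have variance at most $\tau^2$ and magnitude at most $2K$. Since $B^2\preceq M^2$, the columns of $B$ have length at most $\mu$, and $|B|_F\le\Lambda$. We will use the relations

$$\tau\Lambda=\eta\mu,\qquad K\mu=\tau\eta,\qquad\tau L^2\le\mu,\qquad KL^2\le\eta,\qquad\delta_0=\tau(\Lambda+L^2)\ge\frac{\eta^2}s\ge\frac1N .$$

By Theorem 4,

$$\Pr[|E|>\kappa/4]\le N^{-200},\qquad\mathbf E|E|^\ell\le(C\eta)^\ell\quad\text{for }\ell\le4L.\tag{10}$$

### 7.1 The Mean

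**Lemma 8** *For $2\le\ell\le2L$ there is an $(\ell,(C\eta)^\ell)$-regular matrix $p_\ell$ with $|\mathbf E[E^\ell]-p_\ell|\le(C\eta)^\ell/s$.*

**Proof:** Expand $\mathbf E[(\theta E)^\ell]$ as a sum over walks of length $\ell$ in the complete graph on $N$ vertices. Only walks that use each of their edges at least twice contribute. A *shape* is such a walk, up to relabeling of the vertices. Give a shape with $v$ vertices the weight $\mathrm{wt}=N^{v-1}s^{\ell-v+1}$. We claim that

$$\sum_{\text{shapes}}\mathrm{wt}\le(C\sqrt{sN})^\ell.\tag{11}$$

Let $d=\lceil N/s\rceil\ge L^4$. Let $\Xi$ be a symmetric $d\times d$ matrix with zero diagonal whose upper entries are independently $2$ with probability $1/3$ and $-1$ otherwise. These entries are centered, and all their higher moments are at least $1$. As $v\le\ell+1\le d/2$, Theorem 4 gives

$$\sum_{\text{shapes}}(d/2)^v\le\mathbf E[\mathbf 1^T\Xi^\ell\mathbf 1]\le d\,\mathbf E|\Xi|^\ell\le d(C\sqrt d)^\ell .$$

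Since $\mathrm{wt}\le s^\ell d^{v-1}$, this proves (11).

Now let $a$ be an entry of $A$ and $\widehat a$ the corresponding entry of $\widehat A$. For $j\ge1$, the moment $\mathbf E\,\widehat a^{\,j}$ equals $s^{j-1}$ if $j$ is even and $s^{j-1}a$ if $j$ is odd. This is where rounding matters. By the binomial theorem, for $j\ge2$,

$$|\mathbf E(\widehat a-a)^j|\le2^js^{j-1},\qquad|\mathbf E(\widehat a-a)^j-\mathbf E\,\widehat a^{\,j}|\le2^js^{j-2}.\tag{12}$$

We bound the norm of a matrix by its largest absolute row or column sum. Once either endpoint is fixed, a shape has at most $N^{v-1}$ labelings. If its graph is not a tree, it has at least $v$ edges, and by (12) its contribution has norm at most $2^\ell\,\mathrm{wt}/s$.

For a tree shape, only labelings that alternate between row and column indices contribute. We make two changes to their sum.

1. Replace each centered moment by $\mathbf E\,\widehat a^{\,j}$. By (12) and telescoping, this costs at most $\ell2^\ell\,\mathrm{wt}/s$ in norm.
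2. Include the alternating labelings that are not injective. With one endpoint fixed there are at most $v^2N^{v-2}$ of these, so this costs at most $v^2\,\mathrm{wt}/N\le v^2\,\mathrm{wt}/s$.

In a walk on a tree, the edges used an odd number of times are exactly those on the path between the endpoints. Suppose this path has length $j$. Summing over its labels gives $(\theta M)^j$. Each remaining vertex gives a factor $m$ or $n$, determined by the side on which the walk starts. The modified contribution is therefore $(\gamma+\gamma'\Gamma)(\theta M)^j$, with $(|\gamma|+|\gamma'|)N^j\le\mathrm{wt}$.

Sum over shapes, use (11), and divide by $\theta^\ell$. Finally take the symmetric part. This removes the terms $\Gamma M^j$ with $j$ odd and does not increase the error. □

### 7.2 The Fluctuations

Fix a complex $z$ with $|z|=\kappa$. When $|E|\le\kappa/2$, let $G=(z-E)^{-1}$, so that $G^T=G$ and $|G|\le2/\kappa$. Let $x_1,\dots,x_N$ be the columns of $X=BG$, and let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis. The next lemma uses the standard leave-one-out method to show that the $x_i$ are well spread.

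**Lemma 9** *With probability at least $1-N^{-90}$, we have $|E|\le\kappa/4$ and, for all $i$,*

$$|x_i|=O(\mu),\qquad\sum_j\widehat M_{ij}^2\le2\eta^2,\qquad\Big|\sum_j\widehat M_{ij}^2x_jx_j^*\Big|=O(\tau^2L).$$

**Proof:** The bound on $|E|$ is (10). Since $N/s\ge L^4$, Chernoff's bound shows that every row of $\widehat M$ has at most $2N/s$ non-zero entries, except with probability $N^{-100}$. This gives the middle inequality.

Let $G^{(i)}$ be the resolvent of $E$ with row and column $i$ deleted, padded with zeros. Let $X^{(i)}=BG^{(i)}$ have columns $x_j^{(i)}$. Block inversion gives $G=G^{(i)}+G_{ii}gg^T$, where $g=\mathbf e_i+G^{(i)}E\mathbf e_i$ has length at most $2$. Hence

$$x_i=G_{ii}\Big(B\mathbf e_i+\sum_jE_{ij}x_j^{(i)}\Big),\qquad x_j=x_j^{(i)}+g_jx_i.\tag{13}$$

Write $\zeta=\max_j|x_j|$ and $\zeta_i=\max_j|x_j^{(i)}|$, so that $\zeta_i\le3\zeta$.

Condition on the entries outside row and column $i$, and assume they form a matrix of norm at most $\kappa/4$. Theorem 5(a) applies to the sum in (13) with $\sigma\le\tau|X^{(i)}|_F=O(\tau\Lambda)$, $v\le\tau|X^{(i)}|=O(\tau)$ and $R\le2K\zeta_i$. After a union bound over $i$,

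$$\zeta=O(\mu+\tau\Lambda+\tau L^{3/2}+KL^2\zeta)=O(\mu+\eta\zeta).$$

For large $C_0$ this gives $\zeta=O(\mu)$.

Under the same conditioning, Theorem 5(b) bounds $|\sum_j\widehat M_{ij}^2x_j^{(i)}x_j^{(i)*}|$ by $O(\tau^2+K^2\zeta_i^2L)$. On the event just established this is $O(\tau^2L)$. By (13), replacing $x_j^{(i)}$ with $x_j$ at most doubles the bound and adds $2K^2|g|^2|x_i|^2=O(\tau^2)$. □

To apply Theorem 5 to a non-linear function of the entries, we use the interpolation of [14], written here for an arbitrary finite product space. See [12] for the biased cube.

**Lemma 10** *Let $\xi=(\xi_e)$ be a finite family of independent, finitely valued random variables, and let $F$ be a matrix valued function of $\xi$. Let $\mathbf E_e$ average over coordinate $e$, and put $\Delta_eF=F-\mathbf E_eF$. Let $\omega_e$ be independent Bernoulli$(q)$ variables. Obtain $\xi'$ from $\xi$ by independently resampling the coordinates with $\omega_e=0$. Then $\xi'$ has the law of $\xi$, it is independent of $\omega$, and*

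$$F(\xi)-\mathbf EF=\int_0^1\mathbf E[Y_q\mid\xi]\,\frac{dq}{q(1-q)},\qquad\text{where }Y_q=\sum_e(\omega_e-q)\Delta_eF(\xi').$$

**Proof:** Given any $\omega$, the law of $\xi'$ is that of $\xi$. The function $u(q)=\mathbf E[F(\xi')\mid\xi]=\prod_e(\mathbf E_e+q\Delta_e)F(\xi)$ has $u(0)=\mathbf EF$ and $u(1)=F(\xi)$. Its derivative is $\sum_e\mathbf E[\Delta_eF(\xi')\mid\xi,\omega_e=1]$. Since $\mathbf E[\Delta_eF(\xi')\mid\xi,\omega_e=0]=0$, we have $\mathbf E[Y_q\mid\xi]=q(1-q)u'(q)$. □

Define $F_z=BGB$ if $|E|\le\kappa/2$, and $F_z=0$ otherwise. Note that $|F_z|=O(1)$ always.

**Lemma 11** $\ \mathbf E\big(|F_z-\mathbf EF_z|-C\delta_0\big)_+\le N^{-10}$.

**Proof:** Apply Lemma 10 to $F=F_z$, as a function of the entries of $\widehat A$. Condition on a value of $\xi'$ for which the conclusions of Lemma 9 hold. In this proof $\widehat M$, $E$, $G$ and $x_i$ refer to $\xi'$. Then $Y_q$ is a sum of independent centered matrices, and we estimate its parameters.

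Resampling the entry $e=\{i,j\}$ adds $V=h(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)$ to $E$, where $|h|\le2K\le\kappa/4$. The new resolvent $\widetilde G$ is therefore still defined and bounded, and $\widetilde G-G=GVG+GV\widetilde GVG$. Put $w_{ij}=|\widehat M_{ij}|+1/\theta\le2K$. Averaging over the new entry gives $\mathbf E|h|\le w_{ij}$ and $\mathbf Eh^2\le2Kw_{ij}$. Hence

$$\Delta_eF=a_{ij}x_ix_j^T+a_{ji}x_jx_i^T+a'_{ij}x_ix_i^T+a'_{ji}x_jx_j^T,$$

with scalars $a_{ij}=O(w_{ij})$ and $a'_{ij}=O(Kw_{ij})$. Lemma 9 and $|X|=O(1)$ give, for every $i$,

$$\sum_jw_{ij}^2=O(\eta^2),\qquad\Big|\sum_jw_{ij}^2x_jx_j^*\Big|=O(\tau^2L).$$

For the parameter $\sigma$ of Theorem 5(a), we have

$$\sum_e(\Delta_eF)(\Delta_eF)^*\preceq C\sum_{i,j}w_{ij}^2\big(|x_j|^2+K^2|x_i|^2\big)x_ix_i^*\preceq O(\eta^2\mu^2)\,XX^*.$$

The products in the other order give the same norm, because $\Delta_eF$ equals its transpose. So $\sigma=O(\tau\Lambda\sqrt{q(1-q)})$.

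For the parameter $v$, let $|T|_F=1$. Then $\sum_i|Tx_i|^2=O(1)$, and

$$\sum_e|\mathrm{tr}(T\Delta_eF)|^2\le C\sum_{i,j}w_{ij}^2\big(|x_j^TTx_i|^2+K^2|x_i^TTx_i|^2\big)=O(\tau^2L+\eta^2K^2\mu^2)\sum_i|Tx_i|^2 .$$

So $v=O(\tau\sqrt{Lq(1-q)})$.

Finally $R=O(K\mu^2)=O(\tau^2\Lambda)$. Since $\tau\le N^{-1/2}$, we have $RL^2=O(\delta_0/L)$.

Theorem 5(a) and Lemma 9 now show that, except with probability $2N^{-90}$,

$$|Y_q|\le y_q:=C\delta_0\big(\sqrt{q(1-q)}+1/L\big).$$

We also have the crude bounds $|Y_q|=O(N^2)$ and $\mathbf E|Y_q|=O(q(1-q)N^2)$. Split the integral in Lemma 10 according to whether $q$ lies in $\mathcal I=[N^{-20},1-N^{-20}]$. On $\mathcal I$, use $|Y_q|\le y_q+(|Y_q|-y_q)_+$. The terms $y_q$ contribute $O(\delta_0)$, and the positive parts contribute $O(N^{-88}L)$ in expectation. The complement of $\mathcal I$ contributes $O(N^{-18})$ in expectation. □

### 7.3 Proof of Theorem 7

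Average Lemma 11 over the circle $|z|=\kappa$ and apply Markov's inequality. Since $\delta_0\ge1/N$, with probability at least $1-N^{-9}$ the average of $|F_z-\mathbf EF_z|$ over the circle is $O(\delta_0)$. By (10) we may also assume $|E|\le\kappa/4$.

Let $\mathcal G$ be the event $|E|\le\kappa/2$. Cauchy's formula gives $BE^\ell B\,\mathbf 1_{\mathcal G}=\frac1{2\pi\mathrm i}\oint z^\ell F_z\,dz$. So, for all $\ell$ at once,

$$\big|B\big(E^\ell-\mathbf E[E^\ell\mathbf 1_{\mathcal G}]\big)B\big|=O(\delta_0\kappa^\ell).$$

Take $C_0$ large enough that $C\eta\le\kappa$ in both (10) and Lemma 8. For $\ell\le2L$, the Cauchy–Schwarz inequality and (10) show that removing $\mathbf 1_{\mathcal G}$ changes the expectation by at most $\kappa^\ell N^{-100}$.

For $\ell=1$ the mean is zero, and we set $p_1=0$. For $2\le\ell\le2L$ we take $p_\ell$ from Lemma 8. It is $(\ell,\kappa^\ell)$-regular, and its error is
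$$(C\eta)^\ell/s=O(\kappa^\ell\eta^2/s)=O(\delta_0\kappa^\ell).$$
For $\ell>2L$ we set $p_\ell=0$, and note that $|E^\ell|\le(\kappa/4)^\ell\le\delta_0\kappa^\ell$. Thus (3) holds for every $\ell$ with $\delta=O(\delta_0)$. □
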